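# The Possible Regret Rates of Bounded-Memory Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization that audits its employees plays a game whose rewards depend on recent history. Blocki, Christin, Datta and Sinha modeled such interactions as *bounded-memory games* and asked how well a defender can compete with the best fixed strategy. For finite games without memory, the classification theorem of partial monitoring gives the answer: the minimax regret grows with exponent $0$, $1/2$, $2/3$ or $1$, and one can compute which.

We determine what replaces this list when the game has memory. A number is the regret exponent of some bounded-memory game if and only if it lies in $[0,1]$ and is the limit superior of a computable sequence of rationals. This holds under imperfect information, whether or not payoffs are observed, and under perfect information against an adaptive adversary. Under perfect information against an oblivious adversary, it holds with $[0,1/2]$ in place of $[0,1]$. Every such exponent is attained with memory one. Memory-one games also realize, up to logarithmic factors, every efficiently computable concave rate below $T^{1-\epsilon}$. Finally, it is undecidable whether a given memory-one game admits a regret minimization algorithm.

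## 1 Introduction

A defender who adopts an online learning algorithm wants to know whether his average regret will vanish, and how quickly. Consider a hospital (defender) that must decide each day how to inspect accesses to patient records by an employee (adversary). Suppose that each day's reward depends only on that day's actions. The theory of partial monitoring [4, 18] then says that, up to logarithmic factors, the optimal regret over $T$ rounds is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. Linear programming tells the hospital which case it is in.

Real audits have memory, since a violation costs more when it follows another one. Blocki et al. [7] therefore introduced *bounded-memory games*, in which rewards may depend on the last $m$ outcomes. The benchmark is the best *fixed strategy*, that is, the best map from the last $m$ outcomes to actions. Their aim was a class richer than repeated games in which regret can still be minimized. This raises two basic questions. Which bounded-memory games admit regret minimization? Which rates can occur?

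We show that no algorithm answers the first question (Theorem 3), and we answer the second exactly at the level of exponents (Theorem 1). Call a real number a *$\Pi_2$ real* if it is the limit superior of a computable sequence of rationals [24]. These numbers include every computable real and some uncomputable ones, such as the halting probability. Table 1 summarizes the results.

| | Perfect information | Imperfect information, payoffs observed | Imperfect information, payoffs hidden |
|---|---|---|---|
| **Oblivious adversary** | $\Pi_2\cap[0,\frac12]$; $0$ vs. $\Theta(\sqrt T)$ | $\Pi_2\cap[0,1]$; $0$ vs. $\Omega(T/\log^{3/2}T)$ | $\Pi_2\cap[0,1]$; $0$ vs. $\Theta(T)$ |
| **Adaptive adversary** | $\Pi_2\cap[0,1]$; $0$ vs. $\Theta(T)$ | $\Pi_2\cap[0,1]$; $0$ vs. $\Theta(T)$ | $\Pi_2\cap[0,1]$; $0$ vs. $\Theta(T)$ |

**Table 1: Minimax Regret in Bounded-Memory Games.** Each cell gives the exact set of regret exponents (Theorem 1), followed by two regret rates that no algorithm can tell apart (Theorem 3). Memory $m=1$ suffices throughout.

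The characterization rests on a universality result (Theorem 2). It gives, for example, finite games with minimax regret $T^{1/\sqrt2}$ or $2^{\sqrt{\log T}}$, up to logarithmic factors.

The main difficulty is that a bounded-memory game has no dynamics of its own. Long-term state must be carried by the defender's actions, and the benchmark includes every fixed strategy that tampers with this state. A fine for tampering is bounded, while the gain from one well-timed act of tampering need not be. Our main device is an encoding of the state under which a fixed strategy that tampers anywhere must tamper often, even when the adversary helps it.

## 2 Related Work

The closest work is that of Blocki et al. [7]. We use their model and their oblivious ($0$-adaptive) regret. We also borrow from their hardness reduction the idea of fining a defender who fails to carry the state forward.

Theorem 3 of [7] asserts total regret $O(T^{3/4})$ in every bounded-memory game. Our Theorem 1 shows that this cannot hold with the fixed strategies as experts, even against an oblivious adversary with payoffs observed. Their proof uses the fact that the starting state changes a strategy's total reward by at most $m$. That is true of strategies that begin each block with no memory, but a fixed strategy can relay information through its own actions indefinitely. The same relay effect is noted for adversaries in [7] and studied by Liu et al. [19].

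Short lists of rates are known for finite partial monitoring with deterministic signals [4, 18] and for feedback graphs [2]. Feedback graphs with switching costs were characterized recently [8]. With bounded-memory losses, bandit feedback and constant actions as experts, the worst-case rate is $\tilde\Theta(T^{2/3})$ [3, 9, 10]. Lattimore [17] obtains every exponent in $[1/2,1]$ by giving the adversary infinitely many actions. Our games are finite and have rational data.

Feige, Koren and Tennenholtz [11] study bandit learning against finite-state experts. They bound the worst-case regret between $\Omega(T/\log^{3/2}T)$ and $O(T\log\log T/\log^{1/4}T)$. We use their lower bound for the case of observed payoffs.

Threshold problems for probabilistic automata and for unobservable Markov decision processes are undecidable [20, 22]. So is a mean-payoff regret problem on graphs in which the benchmark ranges over all strategies [14]. In those models the environment runs the automaton, so tampering does not arise. We use two standard ideas from this area: Turakainen's embedding of integer matrices in stochastic ones [23], and checking equalities by sums of squares. Ben-David et al. [5] give a set-theoretic independence result for a learning problem over the continuum.

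Theorem 1 is modeled on the characterizations of the entropies and growth exponents of multidimensional shifts of finite type [13, 21]. We know of no earlier result of this kind for regret. The algorithm in Section 7 adapts the low-switching method of [1, 12, 15].

## 3 Preliminaries

A *bounded-memory game* $G$ with memory $m$ has finite action sets $\mathcal X_D,\mathcal X_A$, a finite outcome set $\mathcal O$, states $\Sigma=\mathcal O^m$ and an initial state. In round $t$ the players simultaneously choose actions $d^t$ and $a^t$, and the defender earns $P(\sigma^t,d^t,a^t)$. An outcome is then drawn from a distribution that depends only on $(d^t,a^t)$. The next state consists of the last $m$ outcomes.

All probabilities and payoffs are rational. We allow payoffs outside $[0,1]$, since rescaling them changes regret by a constant factor. A *fixed strategy* is a map $f:\Sigma\to\mathcal X_D$, and $F$ is the set of all fixed strategies. We write $\log$ for the binary logarithm. Constants in asymptotic notation may depend on the game.

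A function $h:\Lambda^*\to\mathbb Z$ on words over a finite alphabet is *recognizable* if
$$h(\ell_1\cdots\ell_L)=\xi^{\top}M_{\ell_1}\cdots M_{\ell_L}\,\omega$$
for some integer vectors $\xi,\omega$ and integer matrices $M_\ell$. We use the following standard facts [6], all of which are effective.

- Indicators of regular languages are recognizable. So are letter counts, and the value of a word in a given base when each letter is assigned a digit.
- Recognizable functions are closed under pointwise products and under the Cauchy product $(h*h')(w)=\sum_{w=uv}h(u)h'(v)$.
- They are closed under integer linear combinations. One takes direct sums of the matrices, and the coefficients affect only $\omega$.

## 4 Definition of Regret

### 4.1 Adversary Model

An *oblivious* adversary fixes her actions in advance. An *adaptive* adversary chooses each action as a function of the earlier outcomes.

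The defender knows $G$ and $T$, may randomize, and always sees the outcomes. With *perfect information* he also sees $a^t$ after round $t$. With *imperfect information* he does not, and his payoff may be either *observed* or *hidden*.

This gives six settings. We call perfect information against an oblivious adversary the *easy setting*, and the other five the *hard settings*.

### 4.2 Minimax Regret

Let $P(f,\vec a)$ be the expected total payoff of $f$ against the action sequence $\vec a=(a^1,\dots,a^T)$, starting from the initial state. In a given setting, the *minimax regret* is
$$R_T=\inf_D\sup_A\ \mathbb E\Big[\max_{f\in F}P(f,\vec a)-\sum_{t=1}^TP(\sigma^t,d^t,a^t)\Big].$$
Thus the expert faces the hypothetical oblivious adversary of [7], who replays the real adversary's actions. The defender is credited with what he actually earned. Removing feedback or allowing adaptivity can only increase $R_T$.

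The game *admits regret minimization* if $\limsup_T R_T/T\le0$. Its *regret exponent* is
$$\alpha(G)=\limsup_{T\to\infty}\frac{\log\max\{1,R_T\}}{\log T}.$$

## 5 Audit Example

Suppose that a hospital has two wards. Each day it assigns an auditor to one ward, and an employee misuses the records of one ward. The outcome is the assignment. If the hospital earns $1$ whenever today's assignment matches the employee's ward, we have a repeated game. With perfect information its regret is $\Theta(\sqrt T)$ against either kind of adversary.

Now suppose that the auditor needs a day to prepare, so the hospital earns $1$ whenever *yesterday's* assignment matches. This game has memory one. An adaptive employee always avoids the auditor, and the hospital earns $0$. Against her replayed actions, one of the two constant strategies earns at least $(T-1)/2$. So some memory-one games admit regret minimization and others do not, and the hospital would like a test that separates them.

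## 6 Hardness Results

We now show that there is no such test, and that computability is the only restriction on the exponent beyond the natural range.

**Theorem 1.** *In each hard setting, the regret exponents of bounded-memory games are exactly the $\Pi_2$ reals in $[0,1]$. In the easy setting they are exactly the $\Pi_2$ reals in $[0,1/2]$. Each exponent is attained by a game with memory one.*

**Theorem 2.** *Let $\epsilon\in(0,1)$ be rational. Let $\rho:\mathbb N\to\mathbb N$ be computable in polynomial time on binary inputs, with $\rho(x)\le(1-\epsilon)x$ for all $x\ge 0$. Put*
$$r(T)=\max_{x\ge0}\ 2^{\rho(x)}\min\{1,T/2^x\}.$$
*From $\epsilon$ and a polynomial-time program for $\rho$, one can compute a memory-one game such that in every hard setting*
$$\Omega\big(r(T)/\log^{7/2}T\big)\le 1+R_T\le O\big(r(T)\log T\big),$$
*and in the easy setting*
$$\Omega\big(\sqrt{r(T)}/\log T\big)\le 1+R_T\le O\big(\sqrt{r(T)\log T}\big).$$

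When $\rho(x+1)-\rho(x)\in\{0,1\}$ for all $x$, the rate is simply $r(T)=\Theta(2^{\rho(\lfloor\log T\rfloor)})$.

**Theorem 3.** *From a Turing machine one can compute a memory-one game with the following properties.*

1. *If the machine does not halt on the empty input, then $R_T=0$ for every $T$ in all six settings.*
2. *If it halts, then $R_T=\Theta(T)$ whenever the adversary is adaptive or payoffs are hidden. Against an oblivious adversary, $R_T=\Omega(T/\log^{3/2}T)$ with imperfect information and observed payoffs, and $R_T=\Theta(\sqrt T)$ with perfect information.*

*Hence it is undecidable whether a memory-one game admits regret minimization when the adversary is adaptive or payoffs are hidden. Moreover, in each hard setting, deciding whether $R_T=O(\sqrt T)$ is $\Sigma^0_2$-complete.*

All three theorems use one construction, which we first describe informally. The defender may stay out and earn nothing. He may instead enter and carry the state of a probabilistic automaton, by repeating the last outcome as his action. This state includes one of six symbols. The adversary spells a word $w$ and then settles a bet on that symbol, with expected size $\Delta(w)$. If $w$ is not a valid computation, a charge cancels any profit from the bet. Each settlement erases the symbol with probability $\kappa(w)$. A lucky expert can therefore collect about $\Delta(w)\min\{T,1/\kappa(w)\}$, and the computation determines which pairs $(\Delta,\kappa)$ are available.

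**Verifiers.** A *verifier* consists of the following data.

- An alphabet $\Lambda$ and a recognizable function $g:\Lambda^*\to\mathbb N$. A word $w$ is *valid* if $g(w)=0$.
- A common representation of $g$ and the constant function $1$. It has dimension $J$, start vector $\xi$, matrices $M_\ell$, and end vectors $\omega_g$ and $\omega_1$.
- For each letter $\ell$, rationals $\mu(\ell)\in[0,1]$ and $\lambda(\ell)>0$, such that all entries of $J\lambda(\ell)M_\ell$ lie in $[-1,1]$.

Fix a rational $\lambda_0\in(0,1]$ such that all entries of $J\lambda_0\xi$, $\lambda_0\omega_1$ and $\lambda_0\omega_g$ lie in $[-\frac12,\frac12]$. For $w=\ell_1\cdots\ell_L$ put
$$\Delta(w)=\lambda_0^2\prod_i\lambda(\ell_i),\qquad \kappa(w)=\frac12\prod_i\mu(\ell_i).$$

The verifier drives a Markov chain on pairs $(\beta,q)$, where $\beta\in\{0,1\}$ and $q\in Q=\{1,\dots,J\}\times\{\pm1\}$. In a *fresh* pair, $\beta$ is uniform and, independently,
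$$\Pr[q=(j,s)]=\frac1{2J}+\frac{s\lambda_0\xi_j}2\ \ge\ \frac1{4J}.$$
On *reading* $\ell$, the bit $\beta$ is kept with probability $\mu(\ell)$ and is otherwise set to $0$. Independently, $q$ moves according to
$$\Pr[(j,s)\to(j',s')]=\frac1{2J}+\frac{ss'\lambda(\ell)M_\ell(j,j')}2 .$$
Define $\varphi_1(j,s)=s\lambda_0\omega_1(j)$ and $\varphi_g(j,s)=s\lambda_0\omega_g(j)$. Both take values in $[-\frac12,\frac12]$.

The *game of a verifier* has memory one and is defined as follows.

**Defender Actions.** Let $I=\{\pm1,\pm2,\pm3\}$ be the set of *symbols*. Let $Y$ be the set of all $720$ orderings $y=(y_1,\dots,y_6)$ of $I$. Put $\mathcal Z=Y\times\{0,1\}\times Q$ and $\mathcal X_D=\mathcal Z\cup\{\bot\}$.

**Adversary Actions.** These are the letters $\ell\in\Lambda$, the *shifts* $\mathsf{shift}_1,\dots,\mathsf{shift}_5$, and the *settlements* $\mathsf{settle}(\pi,\theta)$. Here $\pi$ is a permutation of $I$, and $\theta:I\to\{-1,0,1\}$ satisfies $\theta(-i)=-\theta(i)$.

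**Outcomes and States.** We set $\Sigma=\mathcal O=\mathcal X_D$, with initial state $\bot$. The action $\bot$ always has outcome $\bot$. The action $(y,\beta,q)$ has outcome $(y',\beta',q')$, drawn as follows with independent random choices.

| Adversary action | $y'$ | $(\beta',q')$ |
|---|---|---|
| letter $\ell$ | $y$ | $(\beta,q)$ after reading $\ell$ |
| $\mathsf{shift}_n$ | uniform subject to $y'_{n+1}=y_n$ | fresh |
| $\mathsf{settle}(\pi,\theta)$, if $\beta=0$ | uniform subject to $y'_1=\pi(y_6)$ | fresh |
| $\mathsf{settle}(\pi,\theta)$, if $\beta=1$ | uniform | fresh |

**Rewards.** Let $\delta=1/(6000J)$ and $C=4/\delta$. The defender pays a *fine* $C$ whenever his action differs from the current state. In addition, if he plays $(y,\beta,q)$ against $\mathsf{settle}(\pi,\theta)$, he earns
$$\theta(y_6)\varphi_1(q)-\varphi_g(q)\in[-1,1].$$
There are no other payments.

**Analysis.** To *copy* is to play the current state. A fixed strategy $f$ is *idle* if $f(\bot)=\bot$. It is a *copier* if $f(\bot)\in\mathcal Z$ and $f(z)=z$ for all $z\in\mathcal Z$. Every other fixed strategy *tampers*. The argument has three steps.

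1. Tampering does not pay, and a copier profits only from valid words (Claims 1–3).
2. Given a valid word, the adversary can let a copier profit while the defender falls behind (Claim 4).
3. Valid words can encode arbitrary computations (Claim 5).

**Claim 1.** *If a fresh pair reads $w$, then $\mathbb E\,\varphi_1(q)=\Delta(w)$, $\mathbb E\,\varphi_g(q)=\Delta(w)g(w)$ and $\Pr[\beta=1]=\kappa(w)$. In particular $\Delta(w)\le\frac12$.*

**Claim 2.** *Fix $z^*\in\mathcal Z$ and a sequence of adversary actions containing three settlements. A defender who copies from any starting state in $\mathcal Z$ receives the outcome $z^*$, at or before the third settlement, with probability at least $\delta$.*

Define
$$V(T)=\sup\ \sum_{b=1}^B\Delta(w_b)\prod_{b'<b}\big(1-\kappa(w_{b'})\big),$$
where the supremum is over $0\le B\le T$ and valid words $w_1,\dots,w_B$.

**Claim 3.** *Fix $T$ adversary actions. In expectation, an idle strategy earns $0$, a strategy that tampers earns at most $0$, and a copier earns at most $V(T)$. The positive parts of a copier's expected one-round payoffs sum to at most $V(T)+1$. Consequently $0\le R_T\le V(T)$ in all six settings.*

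**Claim 4.** *There are absolute constants $c_0>0$ and $B_0\ge2$ with the following property. Let $w$ be valid, and write $\Delta=\Delta(w)$ and $\kappa=\kappa(w)$. Let $B$ be a positive integer with $B(|w|+6)\le T$ and $\kappa B\le\frac12$.*

*(a) Against an adaptive adversary with perfect information, $R_T\ge\Delta B/4-C$.*

*(b) Against an oblivious adversary with hidden payoffs, $R_T\ge\Delta B/2-C$.*

*(c) Against an oblivious adversary with imperfect information and observed payoffs, if $B\ge B_0$ then $R_T\ge\Delta B\,(c_0/\log^{3/2}B-\kappa B)-C$.*

*(d) In the easy setting, $R_T\ge\sqrt{\Delta B}/4-C-1$.*

**Claim 5.** *Let $\mathcal M$ be a Turing machine with binary input and output. One can compute an alphabet $\Lambda$, containing four padding letters $p_0,\dots,p_3$, and recognizable functions $H\ge0$, $\mathrm{In}$ and $\mathrm{Out}$ with the following properties.*

1. *If $H(w)=0$, then $w$ is nonempty and $\mathcal M$ halts on input $\mathrm{In}(w)$ with output $\mathrm{Out}(w)$.*
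2. *If $\mathcal M$ halts on $x$ in $t$ steps, there is a word $w_x$ without padding letters, of length polynomial in $t+\log(x+2)$, such that $H(w_xp)=0$ and $\mathrm{In}(w_xp)=x$ for every word $p$ of padding letters.*

The claims are proved in Appendix A. For upper bounds in the easy setting we also use Theorem 4 of Section 7.

*Proof of Theorem 2.* Apply Claim 5 to the program for $\rho$. Write $|w|_\ell$ for the number of occurrences of $\ell$ in $w$. For positive integers $c$ and $K$, put
$$u(w)=c|w|+|w|_{p_1},\qquad v(w)=|w|_{p_2}+K|w|_{p_3},$$
$$g=H+(v-\mathrm{In})^2+(u-\mathrm{In}+\mathrm{Out})^2.$$
Expanding the squares writes $g$ as an integer combination of recognizable functions that do not depend on $c$ or $K$. So $g$ and $1$ have a common representation whose dimension $J$ and matrices $M_\ell$ do not depend on $c$ or $K$. Now choose $c$ with $2^c\ge J\max|M_\ell(j,j')|$, and put $K=\lceil2c/\epsilon\rceil$. Taking $\lambda(\ell)=2^{-u(\ell)}$ and $\mu(\ell)=2^{-v(\ell)}$ gives a verifier. We use its game.

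Say that a valid word $w$ has *scale* $x=\mathrm{In}(w)$. Then $v(w)=x$ and $u(w)=x-\rho(x)$, so
$$|w|\le x,\qquad\Delta(w)=\lambda_0^2\,2^{\rho(x)-x},\qquad\kappa(w)=2^{-x-1}.\tag{1}$$

Every sufficiently large $x$ is the scale of a valid word. Start from $w_x$, whose length is polylogarithmic in $x$. Append $\lfloor x/K\rfloor$ letters $p_3$ and $x\bmod K$ letters $p_2$. Now $v=x$ and $u\le\epsilon x/2+o(x)$, whereas the target value of $u$ is $x-\rho(x)\ge\epsilon x$. For large $x$ the shortfall is at least $c^2$, so it is a nonnegative integer combination of $c$ and $c+1$. Letters $p_0$ and $p_1$ make it up exactly.

For the upper bounds, consider a sum in the definition of $V(T)$. By (1), its words of scale $x$ contribute at most
$$2^{\rho(x)-x}\min\{T,2^{x+1}\}\le\min\{2r(T),\,T2^{-\epsilon x}\}.$$
Use the first bound for $x\le(\log T)/\epsilon$ and the second for larger $x$. Since $r(T)\ge1$, this gives $V(T)=O(r(T)\log T)$. Claim 3 and Theorem 4 now give both upper bounds.

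For the lower bounds, let $T$ be large and let $x$ attain the maximum in $r(T)$. Then $x\le(\log T)/\epsilon$, because all later terms are below $1$. Put
$$B=\big\lfloor\min\{2^x,T\}/\log^2T\big\rfloor.$$
If there is no valid word of scale $x$, or if $B<B_0$, then $r(T)=O(\log^2T)$ and the bounds follow from $R_T\ge0$. Otherwise take a valid word $w$ of scale $x$. By (1),
$$B(|w|+6)\le T,\qquad\kappa B\le1/\log^2T,\qquad\Delta B=\Omega\big(r(T)/\log^2T\big).$$
Parts (a) and (c) of Claim 4 give $R_T\ge\Omega(r(T)/\log^{7/2}T)-C$ in their two settings. Every hard setting has regret at least that of one of these two. Part (d) gives $R_T\ge\Omega(\sqrt{r(T)}/\log T)-C-1$ in the easy setting. The additive constants can be absorbed because $R_T\ge0$. $\Box$

We record that the rate in Theorem 2 satisfies
$$\limsup_{T\to\infty}\frac{\log r(T)}{\log T}=\limsup_{x\to\infty}\frac{\rho(x)}x.\tag{2}$$
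One direction follows from $r(2^x)\ge2^{\rho(x)}$. For the other, if $\rho(x)\le\alpha'x+O(1)$ with $\alpha'\in[0,1]$, then $\min\{1,T/2^x\}\le(T/2^x)^{\alpha'}$ gives $r(T)=O(T^{\alpha'})$.

*Proof of Theorem 3.* Let $\mathcal M$ ignore its input, run the given machine on the empty input, and output $0$ if that run halts. Apply Claim 5. Use the verifier with $g=H$, $\mu\equiv0$, and a sufficiently small constant $\lambda$.

If the machine does not halt, no word is valid. Then $V(T)=0$, and $R_T=0$ by Claim 3. If it halts, there is a nonempty valid word $w$, and $\kappa(w)=0$. Claim 4 with $B=\lfloor T/(|w|+6)\rfloor$ gives all the lower bounds. The upper bound $O(T)$ is trivial, and Theorem 4 gives $O(\sqrt T)$ in the easy setting.

In every setting, $R_T$ is the value of a finite zero-sum game between deterministic $T$-round strategies, and the entries of that game are computable rationals. So $R_T$ is a rational number computable from $G$ and $T$. The statement $\exists c\,\forall T\,(R_T\le c\sqrt T)$ is therefore $\Sigma^0_2$.

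For hardness, we reduce from the $\Sigma^0_2$-complete problem of deciding whether a given program enumerates a finite set. Put $\rho(x)=\lfloor0.9x\rfloor$ if the program lists a new element at the step whose number is the bit length of $x$, and put $\rho(x)=0$ otherwise. Apply Theorem 2. If the set is finite, then $r$ is bounded and $R_T=O(\log T)$. If it is infinite, then by (2) the exponent is $0.9$ in every hard setting. $\Box$

*Proof of Theorem 1.* Since $R_T$ is computable, we can compute rationals within $1/T$ of $\log\max\{1,R_T\}/\log T$. Hence $\alpha(G)$ is a $\Pi_2$ real. It lies in $[0,1]$, and by Theorem 4 it is at most $1/2$ in the easy setting.

Conversely, let $\alpha\in[0,1]$ be a $\Pi_2$ real. We give a memory-one game with exponent $\alpha$ in all hard settings and $\alpha/2$ in the easy setting. This suffices, because twice a $\Pi_2$ real is a $\Pi_2$ real. For $\alpha=1$, use Theorem 3 with a halting machine.

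For $\alpha<1$, choose a rational $\epsilon>0$ with $\alpha<1-\epsilon$. Write $\alpha=\limsup_j\alpha_j$ for a computable sequence of rationals, truncated to $[0,1-\epsilon]$. Fix a program that prints $\alpha_1,\alpha_2,\dots$ and completes at most one term per step. Let $j(x)$ be the number of terms completed within as many steps as $x$ has bits. With $\alpha_0=0$, put $\rho(x)=\lfloor\alpha_{j(x)}x\rfloor$.

This function is computable in polynomial time. The index $j(x)$ is nondecreasing, tends to infinity and skips no positive integer, so $\limsup_x\rho(x)/x=\alpha$. Theorem 2 and (2) finish the proof. $\Box$

## 7 Regret Minimization Algorithms

In the hard settings, the upper bound of Theorem 2 is achieved by staying idle. In the easy setting the defender can do better. He can compute the state distribution of every expert, and he can join an expert at a cost of $O(m)$.

**Theorem 4.** *In the easy setting, every bounded-memory game has $R_T=O(\sqrt T)$. The game of a verifier has $R_T=O(\sqrt{V(T)+1})$.*

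*Proof.* Scale the payoffs down, if necessary, so that they lie in $[-1,1]$. Let $S\subseteq F$ contain $N$ experts, and let $0<\eta\le\frac12$. Against the adversary's sequence, let $\nu^f_t$ be the distribution of the state of $f$ in round $t$, and let $\gamma_t(f)$ be its expected payoff in that round. Before round $t$ the defender can compute $\nu_t^f$ and the distribution
$$p_t(f)\propto\exp\Big(\eta\sum_{t'<t}\gamma_{t'}(f)\Big)\qquad(f\in S).$$

**Algorithm.** Using private coins, draw experts $f_t\sim p_t$, coupled so that $\Pr[f_{t+1}\ne f_t]=\frac12\|p_{t+1}-p_t\|_1$. Maintain a *virtual state*, which starts at the initial state and is updated with the real outcomes. Whenever the expert changes, redraw the virtual state from $\nu_t^{f_t}$. In each round, play the action that $f_t$ assigns to the virtual state.

**Analysis.** Put
$$\Gamma=\sum_{t,f}p_t(f)\gamma_t(f),\qquad U=\sum_{t,f}p_t(f)|\gamma_t(f)|.$$
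The standard analysis of exponential weights, using $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\Gamma\ge\max_{f\in S}P(f,\vec a)-\frac{\ln N}\eta-\eta U.\tag{3}$$
We also have
$$\|p_{t+1}-p_t\|_1\le2\sum_fp_t(f)\big|e^{\eta\gamma_t(f)}-1\big|\le4\eta\sum_fp_t(f)|\gamma_t(f)|.$$
So the expected number of changes of expert is at most $2\eta U$.

Condition on the sequence of experts. Outcomes depend only on actions, so by induction the virtual state in round $t$ has distribution $\nu_t^{f_t}$. It equals the real state except during the $m$ rounds that begin with a change of expert. Each change therefore costs at most $2m$, and the regret to $S$ is at most
$$\frac{\ln N}\eta+(4m+1)\eta U.\tag{4}$$
Taking $S=F$ and $\eta=1/(2\sqrt T)$, and using $U\le T$, proves the first statement.

For the game of a verifier, let $S$ consist of the copiers and one idle strategy. By Claim 3, $S$ always contains a best fixed strategy, and the maximum in (3) is nonnegative. Using $|\gamma|=2\max\{\gamma,0\}-\gamma$, Claim 3 and (3), we get
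$$U\le2N(V(T)+1)-\Gamma\le2N(V(T)+1)+\frac{\ln N}\eta+\frac U2.$$
Substitute the resulting bound on $U$ in (4), and take $\eta=1/(2\sqrt{V(T)+1})$. $\Box$

## 8 Open Questions

We have determined the regret exponents of bounded-memory games and shown that the rate of a given game cannot be computed. Several questions remain.

1. Our experts face a hypothetical adversary who is oblivious. Does Theorem 1 extend to the $k$-adaptive regret of [7] for $k\ge1$? Claim 3 fails for an adversary who sees the expert's symbol.
2. Our games have random outcomes. Is there a decidable classification when outcomes are deterministic?
3. Which exponents occur when every outcome has positive probability under every pair of actions?
4. Which sublinear rates of the form $T^{1-o(1)}$ occur?

## Appendix A. Hardness Reduction: Proofs of the Claims

### A.1 What Fixed Strategies Can Earn

*Proof of Claim 1.* Let $e_j=\Pr[q=(j,+1)]-\Pr[q=(j,-1)]$. For a fresh pair, $e=\lambda_0\xi$. Reading $\ell$ replaces $e^\top$ by $\lambda(\ell)e^\top M_\ell$. Since $\mathbb E\,\varphi_1(q)=\lambda_0e^\top\omega_1$ and $\mathbb E\,\varphi_g(q)=\lambda_0e^\top\omega_g$, the two expectations follow. The bit $\beta$ ends at $1$ exactly when it starts at $1$ and is kept at every letter. $\Box$

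*Proof of Claim 2.* Write $z^*=(y^*,\beta^*,q^*)$. Call shifts and settlements *moves*. The move $\mathsf{shift}_n$ *reads* position $n$ and *writes* position $n+1$. A settlement reads position $6$ and writes position $1$.

From the first settlement on, call the symbol in the position last written the *live symbol*. Just after a move, condition on the live symbols so far. Then $y$ is uniform among the $120$ orderings that have the live symbol in the position just written, and $(\beta,q)$ is fresh and independent of $y$. So if $y^*$ has the live symbol in that position, the outcome is $z^*$ with conditional probability at least
$$\frac1{120}\cdot\frac12\cdot\frac1{4J}=\frac1{960J}.$$

A move is *out of turn* if it reads a position other than the one last written. Consider two stretches of moves. The first begins after the first settlement and ends with the second. The other begins after the second settlement and ends with the third.

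Suppose that one of these stretches has no move out of turn. It then consists of $\mathsf{shift}_1,\dots,\mathsf{shift}_5$ in order, followed by the settlement. Counting the preceding settlement, the same live symbol is written into all six positions. Whatever that symbol is, $y^*$ has it in one of those positions. So $z^*$ occurs with probability at least $1/(960J)$.

Otherwise at least two moves are out of turn. Let $\mathbf E$ be the $6\times6$ all-ones matrix. The live symbol evolves as a Markov chain on $I$, built from two kinds of step.

- A move out of turn first replaces it by a uniformly random different symbol. This applies the matrix $W=(\mathbf E-\mathrm{Id})/5$.
- A settlement then applies a mixture of a permutation matrix and $\mathbf E/6$, because $\beta$ is independent of $y$.

All these matrices are doubly stochastic. The transition from the first settlement to the third therefore has the form $S_1WS_2WS_3$, with each $S_i$ doubly stochastic. Since
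$$WS_2W=\frac{4\mathbf E+S_2}{25},$$
every entry of the product is at least $4/25$. So after the third settlement the live symbol is $y_1^*$ with probability at least $4/25$. The outcome is then $z^*$ with probability at least $\frac4{25}\cdot\frac1{960J}=\delta$. $\Box$

*Proof of Claim 3.* An idle strategy stays at $\bot$ and earns $0$.

Suppose that $f$ tampers. Then $f(\bot)\ne\bot$, and $f(z^*)\ne z^*$ for some $z^*\in\mathcal Z$. Cut the rounds into segments that each end with their fourth settlement, followed by a last segment with at most three settlements. Condition on the state at the start of a complete segment. If it is $\bot$, then $f$ is fined at once. Otherwise $f$ copies until its first fine, and by Claim 2 it is fined within the segment with probability at least $\delta$.

So each complete segment has expected payoff at most $4-C\delta=0$. Round $1$ carries a certain fine, so the first segment earns at most $4-C\le-3$. This offsets the last segment, which earns at most $3$.

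Now let $f$ be a copier. It pays exactly one fine, in round $1$, and the first settlement pays it at most $1$. For $b\ge2$, let $\mathsf{settle}(\pi_b,\theta_b)$ be the $b$th settlement, and let $w_b$ be the word spelled since the preceding shift or settlement. Just before settlement $b$, the pair $(\beta,q)$ is a fresh pair that has read $w_b$, and it is independent of $y$. By Claim 1, the expected payoff of this settlement is
$$\Delta(w_b)\big(\mathbb E\,\theta_b(y_6)-g(w_b)\big).\tag{5}$$

Every adversary action preserves the uniform distribution of $y$. Each settlement $b'\ge2$ makes $y$ uniform with probability $\kappa(w_{b'})$, independently of $y$. Before settlement $b$, the distribution of $y$ is therefore a mixture that gives weight at least $1-A_b$ to the uniform distribution, where
$$A_b=\prod_{2\le b'<b}\big(1-\kappa(w_{b'})\big).$$
Since $\theta_b$ sums to zero over $I$, we have $|\mathbb E\,\theta_b(y_6)|\le A_b$.

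So (5) is at most $A_b\Delta(w_b)$ when $w_b$ is valid. When $w_b$ is invalid, $g(w_b)\ge1$ and (5) is at most $0$. Deleting the factors of invalid words from $A_b$ can only increase it. Hence the positive terms (5) sum to at most $V(T)$, which proves both statements about copiers.

A defender who always plays $\bot$ earns $0$, so $R_T\le V(T)$ in every setting. Against an adversary who never settles, no defender earns more than an idle strategy, so $R_T\ge0$. $\Box$

### A.2 What the Defender Must Lose

We use the *hidden bandit* of Feige, Koren and Tennenholtz, with their parameter $p=\frac12$. A reference arm and a decoy arm each have a fixed sequence of $B$ rewards in $[0,1]$. The player starts on the reference arm with probability $\frac13$. He sees only the reward of his current arm, and between rounds he may stay or switch. A switch from the reference arm leads to the decoy. A switch from the decoy leads to either arm with probability $\frac12$.

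**Lemma 1** ([11, Theorem 6]). *There are constants $c_0>0$ and $B_0$ such that, for every $B\ge B_0$ and every randomized player, some pair of fixed reward sequences makes the player's expected total fall short of the reference total by at least $c_0B/\log^{3/2}B$.*

*Proof of Claim 4.* The adversary plays at most $B$ *periods* and fills the remaining rounds with shifts. In those remaining rounds a copier earns $0$ and the defender earns at most $0$. Period $b$ consists of
$$\mathsf{shift}_1,\dots,\mathsf{shift}_5,\quad\text{the letters of }w,\quad\mathsf{settle}(\pi_b,\theta_b),$$
where $(\pi_b,\theta_b)$ is chosen before the period begins. A lower bound against a randomized adversary implies one against a deterministic adversary, by averaging.

For $i\in I$, let $f_i$ be a copier whose first action has $y_1=i$. The shifts carry its symbol from position $1$ to position $6$. Each settlement erases the symbol with probability $\kappa$, and an erased symbol stays uniform. Since $g(w)=0$, Claim 1 gives
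$$P(f_i,\vec a)=-C+\Delta\sum_b(1-\kappa)^{b-1}\,\theta_b\big(\pi_{b-1}\cdots\pi_1(i)\big).\tag{6}$$
Here $(1-\kappa)^{b-1}\ge1-\kappa B\ge\frac12$.

Next consider any defender. Let $i_b$ be the symbol in position $1$ of his state at the start of period $b$. If that state is $\bot$, interpret $\theta_b(i_b)$ as $0$. Let $\mathcal E_b$ be the event that he is fined during period $b$.

Couple him with a player who starts the period in the same state, copies throughout it, and receives the same outcomes until the first fine. Given the past and $(\pi_b,\theta_b)$, that player earns $\Delta\theta_b(i_b)$ in expectation. Outside $\mathcal E_b$ the two earn the same amount. On $\mathcal E_b$ the defender earns at most $1-C$, and the other player earns at least $-1$. Hence
$$\mathbb E[\text{defender's payoff in period }b]\le\Delta\,\mathbb E\,\theta_b(i_b)-(C-2)\Pr[\mathcal E_b].\tag{7}$$

In parts (a), (b) and (d), every $\pi_b$ is the identity.

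**(a)** The adversary sees the state at the start of period $b$ and picks $j\in\{1,2\}$ with $j\ne i_b$. She sets $\theta_b(\pm j)=\pm1$, and $\theta_b=0$ elsewhere. By (7), the defender earns at most $0$ in expectation. By (6), for every resulting sequence,
$$P(f_1,\vec a)+P(f_2,\vec a)\ge\Delta B/2-2C.$$
The better of these two experts earns at least $\Delta B/4-C$.

**(b)** The adversary draws one uniform sign $\zeta$ and sets $\theta_b(i)=\zeta\,\mathrm{sign}(i)$ in every period. Outcomes do not depend on $\theta_b$, so everything the defender sees is independent of $\zeta$. By (7), he earns at most $0$ in expectation. By (6), $f_\zeta$ earns at least $\Delta B/2-C$.

**(c)** Given reward sequences for the hidden bandit, create three *tracks*. Track $1$ has the reference rewards, and tracks $2$ and $3$ both have the decoy rewards. The adversary draws independent bits $\chi_b(k)$, whose means are the rewards of track $k$ in round $b$. She also draws independent uniform bijections $\tau_1,\dots,\tau_{B+1}$ from the tracks to the *labels* $\{1,2,3\}$. For each label $j$ she sets
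$$\pi_b(\pm j)=\pm\tau_{b+1}\big(\tau_b^{-1}(j)\big),\qquad\theta_b(\pm j)=\pm\chi_b\big(\tau_b^{-1}(j)\big).$$

Fix a defender. Define labels $j_b$ and $j_b^*$ recursively, starting from $j_1^*=1$. If he plays $(y,\beta,q)$ at settlement $b$, put $j_b=|y_6|$. If he plays $\bot$, put $j_b=j_b^*$. In either case put $j_{b+1}^*=\pi_b(j_b)$. His *track* is $k_b=\tau_b^{-1}(j_b)$, and $k_1$ is uniform.

His outcome and payoff at settlement $b$ can be generated from his state and action, the bit $\theta_b(j_b)=\chi_b(k_b)$, and the label $j_{b+1}^*=\tau_{b+1}(k_b)$. This label is uniform and independent of the past and of the bit. Given the label, the other two tracks receive the other two labels in uniformly random order. He learns nothing about that order before choosing $j_{b+1}$. Thus $k_{b+1}=k_b$ if $j_{b+1}=j_{b+1}^*$, and otherwise $k_{b+1}$ is uniform among the other two tracks.

These are the dynamics of the hidden bandit. A hidden bandit player can therefore simulate the defender without knowing the reward sequences. He draws each $j_{b+1}^*$ uniformly, draws each bit with mean equal to the reward he observes, and switches exactly when $j_{b+1}\ne j_{b+1}^*$.

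Choose the reward sequences that Lemma 1 provides for this player, and let $X$ be the reference total. Then
$$\sum_b\mathbb E\,\theta_b(j_b)\le X-c_0B/\log^{3/2}B.$$
Outside $\mathcal E_b$, either the state is $\bot$ or $j_b=|i_b|$. Since $\theta_b(j_b)\ge0$, we always have $\theta_b(i_b)\le\theta_b(j_b)+\mathbf 1_{\mathcal E_b}$. By (7), the defender earns at most $\Delta(X-c_0B/\log^{3/2}B)$ in expectation. By (6), the expert $f_{\tau_1(1)}$ earns at least $\Delta(X-\kappa B^2)-C$ in expectation. Subtracting gives the bound.

**(d)** Let $L=\lceil1/\Delta\rceil$, so that $1\le L\Delta\le2$. The adversary plays $n=\lfloor B/L\rfloor\ge\Delta B/2-1$ *epochs* of $L$ periods each. For epoch $e$ she draws an independent uniform sign $\zeta_e$, and uses $\theta_b(i)=\zeta_e\,\mathrm{sign}(i)$ throughout the epoch.

Couple the defender with a player who copies for a whole epoch from the same starting state. That player's symbols $\tilde i_b$ are independent of $\zeta_e$, so $\mathbb E\,\theta_b(\tilde i_b)=0$. The sum of $\Delta(\theta_b(i_b)-\theta_b(\tilde i_b))$ over the epoch is $0$ if the defender is never fined in it, and is at most $2L\Delta\le4$ otherwise. Since $C-2\ge4$, inequality (7) shows that he earns at most $0$ in expectation in each epoch.

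By (6), the better of $f_1$ and $f_{-1}$ earns $\big|\sum_e\zeta_eh_e\big|-C$, for deterministic weights $h_e\ge L\Delta/2\ge\frac12$. Khinchin's inequality [16] gives
$$\mathbb E\Big|\sum_e\zeta_eh_e\Big|\ge\Big(\frac12\sum_eh_e^2\Big)^{1/2}\ge\sqrt{n/8}\ge\frac{\sqrt{\Delta B}}4-1.\qquad\Box$$

### A.3 Encoding Computations

*Proof of Claim 5.* At polynomial cost, assume that $\mathcal M$ is deterministic, has a single one-way infinite tape and takes at least one step. Assume also that its initial and final configurations consist of a state symbol, a binary numeral and blanks.

A *block* is a nonempty word of pairs of configuration symbols, viewed as an upper and a lower row. The alphabet $\Lambda$ consists of these pairs, a separator $\#$ and the padding letters. Let $\mathcal L$ be the set of words
$$\#v_1\#v_2\#\cdots\#v_t\#\,p\qquad(t\ge1)$$
that satisfy the following conditions.

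- Each $v_i$ is a block. Its upper row is a configuration padded with blanks, and its lower row is the successor configuration, padded to the same length.
- The upper row of $v_1$ is initial, and the lower row of $v_t$ is final.
- The word $p$ consists of padding letters.

The successor relation is local, so $\mathcal L$ is regular. A word of $\mathcal L$ describes a halting computation provided that each lower row equals the next upper row.

Assign distinct nonzero digits, in a large enough base, to the configuration symbols. The resulting value map $\mathrm{val}$ is injective on rows. For blocks $v$ and $v'$ put
$$\Psi(\#v\#v'\#)=\mathrm{val}(\text{lower row of }v)-\mathrm{val}(\text{upper row of }v'),$$
and put $\Psi=0$ on all other words. Each of the two terms is a Cauchy product of indicators of regular languages with a value map restricted to blocks. So $\Psi$ is recognizable.

Write $1$ for the constant function and $\Psi^2$ for the pointwise square, and put
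$$H=(1-\mathbf 1_{\mathcal L})+1*\Psi^2*1.$$
The last term is the sum of $\Psi^2$ over all occurrences of factors of the word. Hence $H\ge0$, and $H(w)=0$ exactly when $w\in\mathcal L$ and all consecutive rows match.

In a word of $\mathcal L$, the input numeral occupies a unique factor, singled out by regular conditions on that factor and on the words before and after it. Its binary value is therefore a Cauchy product of recognizable functions. We take this as $\mathrm{In}$, and define $\mathrm{Out}$ in the same way. This proves the first property.

For the second, let $w_x$ list the computation on $x$ in the above form, with all rows padded to a common length $O(t+\log(x+2))$. $\Box$
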